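\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\Large\bf A Short Proof of Universal Approximation for\\ Conditional Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional restricted Boltzmann machine uses a layer of hidden units to model the distribution of $n$ output bits given $k$ input bits. Mont\'ufar, Ay, and Ghazi-Zahedi bounded the number of hidden units needed to approximate all such conditional distributions by a constant fraction of $2^k(2^n-1)$. We give a short, self-contained proof of their theorem, for all $k$ and $n$ and with smaller constants. All hidden units are written down at once. Each one fits the target on a Hamming ball, except for a large excess at the center, and the excess cancels in the normalization. The same argument, combined with known covering codes, shows that the parameter counting lower bound is asymptotically tight, also for machines without inputs.
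\end{abstract}

\section{Introduction}

A restricted Boltzmann machine (RBM) is a stochastic network in which a layer of visible units interacts with a layer of hidden units. Clamping $k$ visible units as inputs, and reading the other $n$ as outputs, gives a conditional RBM (CRBM). A basic question about these models is how many hidden units they need in order to approximate every target. For an RBM with $N$ visible units, \citet{LB} showed that about $2^N$ suffice, \citet{MA} reduced this to $2^{N-1}-1$, and \citet{MR} to $O(2^N\log N/N)$. Counting parameters gives the lower bound $2^N/(N+1)-1$. See \citet{Mon} for a survey.

The conditional case was studied by \citet{MAG}. Their universal approximation theorem, recalled below as Theorem~\ref{thm:original}, gives bounds with leading term $2^k(2^n-1)$ times a constant, which decreases from $1/2$ to about $0.2263$ as $k$ grows. The proof adds hidden units one after another. Each step moves probability mass for the inputs in a \emph{star}, a vertex of the cube together with some of its neighbors, and disturbs the other inputs in the face spanned by that star. Hence the disturbed inputs have to be reset, and the stars have to be ordered so that no step undoes an earlier one. The constants come from a recursive construction of such an ordered packing.

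The closest later work is that of \citet{MR}. They expand log-probabilities as polynomials, and let each hidden unit set the coefficients at the leaves of a star of monomials. The coefficient at the root becomes large and is repaired by a later unit, so this construction is sequential too, with a covering problem in each degree. Their bound for $N=k+n$ implies Theorem~\ref{thm:original} when $k+n$ is large enough, but not in general. For $(k,n)=(6,1)$ it gives $39$ hidden units, where the theorem asserts $24$.

In this paper we prove the full theorem without any sequential construction. One hidden unit can add arbitrary positive numbers to the log-probabilities on a star, and almost nothing elsewhere, if it may overshoot at the center by a large amount $t$. Units of this kind do not disturb each other, so any partition into stars can be used. We never repair the overshoot. Instead we make it the same for all outputs of a given input, so that it has no effect on the conditional distribution.

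Several ingredients are borrowed. The use of stars and their affine independence is from \citet{MAG}. The description of hidden units by soft-plus functions is standard \citep[see][]{Mar}, and letting the root of a star become large appears, for polynomial coefficients, in \citet[Lemma~5]{MR}. Hidden units supported on an edge or a face go back to \citet{MA} and \citet{MRA}. Partitions of the cube by Hamming codes are a classical tool in circuit synthesis \citep{Lup}, and \citet{CMS} used them to compute the dimension of RBMs. Products of a code with a cube are used by \citet{Gri} to build connected dominating sets. What we add is to confine each unit to its star and to let the normalization absorb the centers.

Section~\ref{sec:def} fixes notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices. Appendix~\ref{app:sufficient} contains the entire proof of Theorem~\ref{thm:original} and uses no outside result.

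\section{Definitions}
\label{sec:def}

Let $k\geq0$ and $n\geq1$. We write $\Delta_{k,n}$ for the polytope of conditional distributions $p(y|x)$, with $x\in\{0,1\}^k$ and $y\in\{0,1\}^n$. Its dimension is
\[
d:=2^k(2^n-1).
\]

\begin{definition}
The model $\RBM^k_{n,m}\subseteq\Delta_{k,n}$ consists of the conditional distributions
\[
p(y|x)\propto\sum_{z\in\{0,1\}^m}\exp(z^\top Vx+z^\top Wy+b^\top y+c^\top z),
\]
with $V\in\R^{m\times k}$, $W\in\R^{m\times n}$, $b\in\R^n$, and $c\in\R^m$. Here $\propto$ means equality up to a factor independent of $y$. The model is a \emph{universal approximator} if it is dense in $\Delta_{k,n}$.
\end{definition}

The soft-plus function $\phi(\xi):=\log(1+e^\xi)$ is a bijection from $\R$ to $(0,\infty)$. It satisfies $\phi(\xi)\to0$ as $\xi\to-\infty$ and $\phi(\xi)-\xi\to0$ as $\xi\to\infty$. Carrying out the sum over $z$ gives
\begin{equation}
\label{eq:softplus}
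p(y|x)\propto\exp\Big(b^\top y+\sum_{j=1}^m\phi(\ell_j(x,y))\Big),
\end{equation}
where $\ell_1,\ldots,\ell_m$ are arbitrary affine functions, one for each hidden unit. A unit with $\ell_j=0$ has no effect, so the model grows with $m$.

\begin{definition}
Two points of $\{0,1\}^N$ are \emph{neighbors} if they differ in exactly one coordinate, and then they form an \emph{edge}. A \emph{face} is a subset obtained by fixing some coordinates. A \emph{star} consists of a point, its \emph{center}, and any set of its neighbors. A \emph{covering code} is a set $H\subseteq\{0,1\}^N$ such that every point outside $H$ has a neighbor in $H$.
\end{definition}

\section{Expressive Power of Conditional Restricted Boltzmann Machines}
\label{sec:results}

\subsection{Universal Approximation}

We first recall the theorem to be proved. Put $\epsilon_i:=(i+1)2^{-i}$ and $S(r):=1+\cdots+r$, and define
\[
K(1):=\tfrac12,\qquad K(r):=2^{-r}+(1-\epsilon_r)K(r-1),\qquad P(r):=\tfrac12\prod_{i=2}^r(1-\epsilon_i).
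\]

\begin{theorem}[{\citealp[Theorem~7]{MAG}}]
\label{thm:original}
Each of the following conditions makes $\RBM^k_{n,m}$ a universal approximator:
\begin{itemize}
\item $k\geq1$ and $m\geq\frac12d$;
\item $k\geq3$ and $m\geq\frac38d+1$;
\item $k\geq21$ and $m\geq\frac14(d+2^k/30)$;
\item $k\geq S(r)$ and $m\geq K(r)\,d+2^{S(r)}P(r)$, for some integer $r\geq1$.
\end{itemize}
The limits of $K(r)$ and $P(r)$ are approximately $0.2263$ and $0.0269$.
\end{theorem}

Our argument gives the following stronger statement.

\begin{theorem}
\label{thm:main}
Let $1\leq s\leq k$ and let $H\subseteq\{0,1\}^s$ be a covering code. Then $\RBM^k_{n,m}$ is a universal approximator if
\[
m\geq\frac{|H|}{2^s}\,d+|H|\qquad\text{or}\qquad m\geq\frac d2 .
\]
\end{theorem}

Taking a Hamming code for $H$ makes the bound explicit.

\begin{corollary}
\label{cor:hamming}
If $s=2^j-1\leq k$ with $j\geq1$, then $(d+2^s)/(s+1)$ hidden units suffice for universal approximation. In particular, $d/4+2$ suffice for $k\geq3$, and $d/8+16$ suffice for $k\geq7$.
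\end{corollary}

The three bounds $d/2$, $d/4+2$, and $d/8+16$ already cover all cases of Theorem~\ref{thm:original}. With longer codes the construction is asymptotically optimal.

\begin{theorem}
\label{thm:asymptotic}
The smallest $m$ for which $\RBM^k_{n,m}$ is a universal approximator is
\[
(1+o(1))\,\frac{2^k(2^n-1)}{k+n+1}\qquad\text{as } k+n\to\infty,
\]
uniformly in $k\geq0$ and $n\geq1$.
\end{theorem}

The case $k=0$ concerns ordinary RBMs, and removes the logarithmic factor from the bound of \citet{MR}.

\subsection{Maximal Approximation Errors}

\citet[Theorem~11]{MAG} extend their theorem to a positive error tolerance. The error is measured by
\[
D_{\RBM^k_{n,m}}:=\sup_{q\in\Delta_{k,n}}\ \inf_{p\in\RBM^k_{n,m}}\ 2^{-k}\sum_x D\big(q(\cdot|x)\,\|\,p(\cdot|x)\big),
\]
where $D$ is the Kullback-Leibler divergence in bits. That extension follows as well, with the improved constants.

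\begin{corollary}
\label{cor:errors}
Let $1\leq l\leq n$. If $k$ and $m$ satisfy one of the conditions of Theorem~\ref{thm:original} or Theorem~\ref{thm:main} with $2^k(2^l-1)$ in place of $d$, then $D_{\RBM^k_{n,m}}\leq n-l$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

The universal approximation bounds for CRBMs follow from two observations. A hidden unit can be confined to a star at the price of a large value at the center, and a term that depends only on the input disappears on normalization. Together they make resets and ordered packings unnecessary, and they lead to the correct leading term for the size of a universal approximator. The argument uses unbounded weights, and it does not determine the exact minimal size for given $k$ and $n$.

\appendix

\section{Details on Universal Approximation}

\subsection{Sufficient Number of Hidden Units}
\label{app:sufficient}

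The construction depends on one parameter $t>0$. In this subsection $o(1)$ denotes a function on the cube that tends to zero as $t\to\infty$, and $\one_A$ is the indicator function of $A$. The following lemma lists what we need from a single hidden unit.

\begin{lemma}
\label{lem:unit}
Each of the following functions on $\{0,1\}^N$ equals $\phi(\ell_t)+o(1)$ for suitable affine functions $\ell_t$:
\begin{itemize}
\item[(a)] $g\one_B+t\one_{\{a\}}$, where $B$ is a star with center $a$ and $g$ is any function that is positive on $B$;
\item[(b)] $t\one_F$, where $F$ is a face;
\item[(c)] $g\one_E$, where $E$ is an edge and $g$ is any function that is positive on $E$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $a^i$ be the point $a$ with its $i$-th coordinate flipped. The values of an affine function at $a,a^1,\ldots,a^N$ can be chosen freely. We take
\[
\ell_t(a)=g(a)+t,\qquad
\ell_t(a^i)=
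\begin{cases}
\phi^{-1}(g(a^i)),&\text{if } a^i\in B,\\
-t,&\text{otherwise.}
\end{cases}
\]
The claim then holds at these points. Any other point $v$ arises from $a$ by flipping a set $I$ of at least two coordinates, and
\[
\ell_t(v)=\sum_{i\in I}\ell_t(a^i)-(|I|-1)(g(a)+t)\longrightarrow-\infty .
\]
Hence $\phi(\ell_t(v))\to0$.

(b) The Hamming distance $\dist(\cdot,F)$ is affine, since it is a sum of terms $v_i$ or $1-v_i$ over the fixed coordinates of $F$. Take $\ell_t=t-2t\dist(\cdot,F)$.

(c) Take $\ell_t=\lambda-t\dist(\cdot,E)$, where $\lambda$ is affine and equals $\phi^{-1}(g)$ at the two points of $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By density, it is enough to approximate a strictly positive $q\in\Delta_{k,n}$. Fix a bias vector $b$ whose entries are so negative that
\[
g(x,y):=\log\frac{q(y|x)}{q(0|x)}-b^\top y
\]
is positive whenever $y\neq0$. Note that $g(x,0)=0$ and $q(y|x)\propto\exp(b^\top y+g(x,y))$.

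Write $x=(u,w)$, with $u\in\{0,1\}^s$ and $w\in\{0,1\}^{k-s}$. Assigning each $u$ to a nearest element of $H$ partitions $\{0,1\}^s$ into stars $B_h$ with centers $h\in H$. We use the following hidden units:
\begin{itemize}
\item One unit of type (a) for each star $B_h\times\{w\}\times\{y\}$ with $y\neq0$, centered at $(h,w,y)$. These $|H|2^{k-s}(2^n-1)=|H|2^{-s}d$ stars partition the set $\{y\neq0\}$, so their units add up to $g+t\one_{\{u\in H,\,y\neq0\}}+o(1)$.
\item One unit of type (b) for each face $\{h\}\times\{0,1\}^{k-s}\times\{0\}$ with $h\in H$. These $|H|$ units add up to $t\one_{\{u\in H,\,y=0\}}+o(1)$.
\end{itemize}
The sum of all units is
\[
g+t\one_{\{u\in H\}}+o(1).
\]
The middle term does not depend on $y$, so it cancels in \eqref{eq:softplus}. What remains is $p_t(y|x)\propto q(y|x)e^{o(1)}$, and therefore $p_t\to q$.

For the second bound, partition $\{y\neq0\}$ into $d/2$ edges in the direction of $x_1$, and use one unit of type (c) for each. These add up to $g+o(1)$, and again $p_t\to q$.
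\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hamming}]
We recall the code of \citet{Ham}. Let $M$ be the $j\times s$ matrix over $\mathbb{F}_2$ whose columns are the non-zero vectors of $\mathbb{F}_2^j$, and let $H$ be its kernel. Then $|H|=2^{s-j}=2^s/(s+1)$. If $Mu\neq0$, then $Mu$ is a column of $M$, and flipping the corresponding coordinate moves $u$ into $H$. So $H$ is a covering code and Theorem~\ref{thm:main} applies. The two special cases are $s=3$ and $s=7$.
\end{proof}

It only remains to compare constants.

\begin{proof}[Proof of Theorem~\ref{thm:original}]
The first item is contained in Theorem~\ref{thm:main}. The second and third follow from Corollary~\ref{cor:hamming} and $d\geq2^k$, since $\frac38d+1\geq\frac14d+2$ for $d\geq8$, and $\frac14d\geq\frac18d+16$ for $d\geq128$.

In the fourth item, $2^{S(r)}P(r)=\prod_{i=2}^r(2^i-i-1)$. For $r=1,2,3$ the bounds are $\frac12d+1$, $\frac38d+1$, and $\frac5{16}d+4$, with $k\geq1,3,6$, respectively. The first exceeds $\frac12d$ and the other two are at least $\frac14d+2$. For $r\geq4$ we have $k\geq10$ and $2^{S(r)}P(r)\geq44$. Moreover, the identity $\sum_{i>j}\epsilon_i=(j+3)2^{-j}$ gives
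\[
K(r)\geq K(4)\prod_{i=5}^r(1-\epsilon_i)\geq K(4)\Big(1-\sum_{i>4}\epsilon_i\Big)=\frac{71}{256}\cdot\frac9{16}>\frac18 .
\]
So the bound exceeds $\frac18d+16$.

As for the numerical limits, both sequences lie in $[0,1]$ and change by at most $\epsilon_r$ at step $r$. Hence they converge, to within $23\cdot2^{-20}$ of $K(20)=0.22630\ldots$ and $P(20)=0.02693\ldots$, respectively.
\end{proof}

\subsection{Minimal Number of Hidden Units}

This subsection is needed only for Theorem~\ref{thm:asymptotic}. When there are many outputs, the stars should extend in the output directions too. In that case we make the overshoot constant on the whole cube.

\begin{proposition}
\label{prop:joint}
Let $1\leq s\leq N:=k+n$ and let $H\subseteq\{0,1\}^s$ be a covering code. Then $\RBM^k_{n,m}$ is a universal approximator if $m\geq|H|2^{N-s}+2^s-|H|$.
\end{proposition}

\begin{proof}
Let $q\in\Delta_{k,n}$ be strictly positive. Take $b=0$ and $g(x,y):=\log q(y|x)+\beta$, with a constant $\beta$ that makes $g$ positive everywhere. Partition $\{0,1\}^s$ into stars $B_h$ as before. Apply Lemma~\ref{lem:unit}(a) to each star $B_h\times\{w\}$ with $h\in H$ and $w\in\{0,1\}^{N-s}$, and Lemma~\ref{lem:unit}(b) to each face $\{u\}\times\{0,1\}^{N-s}$ with $u\notin H$. These units add up to $g+t+o(1)$ as $t\to\infty$, and $t$ cancels in \eqref{eq:softplus}.
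\end{proof}

We use two published results. First, the smallest covering code in $\{0,1\}^s$ has $(1+o(1))2^s/(s+1)$ elements as $s\to\infty$ \citep{KP}. Second, if $\RBM^k_{n,m}$ is a universal approximator, then $m\geq(d-n)/(k+n+1)$ \citep[Proposition~9]{MAG}.

\begin{proof}[Proof of Theorem~\ref{thm:asymptotic}]
Here $o(1)$ refers to $N=k+n\to\infty$. Since $d\geq2^{N-1}$ and $n\leq N$, the lower bound just quoted is $(1+o(1))d/N$.

For the upper bound, put $L:=\lceil2\log_2N\rceil$ and $s:=N-L$, and let $H\subseteq\{0,1\}^s$ be a smallest covering code. Then
\[
|H|2^{-s}=(1+o(1))/N\qquad\text{and}\qquad|H|\leq2^s\leq2d/N^2 .
\]
If $n\leq L$, then $s\leq k$, and $(1+o(1))d/N$ hidden units suffice by Theorem~\ref{thm:main}. If $n>L$, then $2^N=d/(1-2^{-n})\leq d/(1-N^{-2})$, and the same conclusion follows from Proposition~\ref{prop:joint}.
\end{proof}

\section{Details on the Maximal Approximation Errors}

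\begin{proof}[Proof of Corollary~\ref{cor:errors}]
Let $q\in\Delta_{k,n}$, and let $q'\in\Delta_{k,l}$ be its marginal on $y'=(y_1,\ldots,y_l)$. By assumption $\RBM^k_{l,m}$ is a universal approximator, so it contains elements $p'_t\to q'$. Adding $n-l$ output units with zero weights and biases gives the element $p_t(y|x)=2^{l-n}p'_t(y'|x)$ of $\RBM^k_{n,m}$. Since $q(y|x)\leq q'(y'|x)$, for every $x$ we have
\[
D\big(q(\cdot|x)\,\|\,p_t(\cdot|x)\big)\leq n-l+D\big(q'(\cdot|x)\,\|\,p'_t(\cdot|x)\big)\longrightarrow n-l. \qedhere
\]
\end{proof}

\end{document}
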